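# Approximation Schemes for Airplane Boarding with a Fixed Number of Seats per Row

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of sequencing passengers so that a single-aisle airplane is boarded as fast as possible. Each passenger has an individual walking speed, constant along the aisle, and an individual settle-in time; seats may be empty. For every fixed number of seats per row, we give a polynomial-time approximation scheme, provided that the walking times per row and the settle-in times each lie on a bounded number of scales. This holds, for example, if no passenger is more than a fixed factor slower than another. For arbitrary walking speeds, the scheme runs in quasi-polynomial time. For arbitrary settle-in times, we obtain ratio $2-c_{\min}/c_{\max}+\varepsilon$ within the same time bounds, where $c_{\min}$ and $c_{\max}$ are the extreme walking times per row. At a common walking speed, this is again a polynomial-time approximation scheme. We also prove strong NP-hardness for a full airplane with one seat per row, nearly equal speeds and two scales of settle-in times, so the first scheme cannot be made fully polynomial unless P = NP. Finally, with the number of seats per row part of the input, we prove strong NP-hardness for individual speeds and identical settle-in times, a case left open by Willamowski and Tillmann.

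## 1 Introduction and Preliminaries

Boarding is one of the few parts of an aircraft's turn-around that an airline can shorten by planning alone [2]. Passengers cannot overtake each other in the aisle, so the time needed depends on the order in which they enter. Willamowski and Tillmann [1] formulated the search for the best order as the *airplane boarding problem* (ABP) and proved it strongly NP-hard. They regard individual walking speeds together with individual settle-in times as the most realistic of their experimental scenarios. For this scenario, they give only data-dependent bounds and mixed-integer programs.

We ask how closely an efficient algorithm can approach the optimum in this scenario. Cabins vary greatly in length but little in width, so we fix the number of seats per row and let the number of rows grow. If, in addition, passengers differ by bounded factors, the answer is complete: every ratio $1+\varepsilon$ is achievable in polynomial time. Our hardness result for a slightly larger class, to which the same algorithm applies, rules out a fully polynomial scheme for that class.

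The rest of this section reviews earlier work, defines the problem and summarizes the results. Section 2 contains the hardness proofs and derives the approximation schemes from one proposition, which is proved in Section 3. Section 4 concludes.

### 1.1 Related Work

Much of the literature, surveyed in [2], compares fixed strategies such as outside-in or Steffen's method [3] by simulation. Bachmat et al. [4] and Erland et al. [5] analyze group boarding policies for large random queues. They express the boarding time as the weight of a heaviest chain of passengers blocking one another. Our Lemma 1.1 is the analogous critical-path description for the ABP.

The closest work is [1]; theorem numbers refer to its 2019 preprint. For a full airplane with $k$ seats per row and a common walking speed, its max-settle-row strategy has ratio $1+\frac{k-1}{k}\sum_{i=1}^k\frac1i$, about 3.04 for $k=6$. The preprint also states ratio $k$ for outside-in boarding with individual speeds and identical settle-in times; Remark 2.1 shows that this statement fails. Among the questions raised in [1] are the complexity of that case, guarantees for airplanes that are not full, and tractability for small $k$. We know of no earlier approximation scheme for the ABP.

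The ABP is a blocking flow shop in which the rows are the machines. Approximation schemes for shops with a fixed number of machines [6, 7] do not apply, since the number of rows is unbounded. We borrow from this literature the device of setting aside a band of medium-sized jobs chosen by the pigeonhole principle. Describing a stream by the times at which its members pass a point, without naming them, is familiar from traffic flow theory [8].

### 1.2 Problem Definition and Notation

An instance has rows $1,\dots,R$ and a set $\mathcal P$ of $P$ passengers. Passenger $p$ sits in row $r(p)$, needs time $c_p\in\mathbb Q_{\ge0}$ (the *pace*) to pass a row, and needs time $s_p\in\mathbb Q_{\ge0}$ to settle in. Each row seats at most $k$ passengers. The cabin is listed row by row, so the input length $N$ is at least $P+R$.

We assume that not everyone sits in row 1. Passengers of row 1 never walk, and we assign them the smallest pace $c_{\min}$ among the others. The largest pace is $c_{\max}$, and we read $c_{\min}/c_{\max}$ as 1 if $c_{\max}=0$.

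A *timetable* for a boarding sequence $\pi$ consists of times $t_p(x)\ge0$ for $0\le x\le r(p)$, where $p$ occupies row $x$ from $t_p(x-1)$ to $t_p(x)$. These times are nondecreasing in $x$ and satisfy

$$t_p(x)\le t_q(x-1)\qquad\text{if $p$ boards before $q$ and }1\le x\le\min\{r(p),r(q)\}.\tag{1}$$

The *length* of a timetable is its largest time. A timetable is a *schedule* if $t_p(x)-t_p(x-1)$ is at least $c_p$ for $x<r(p)$ and at least $s_p$ for $x=r(p)$.

The boarding time $C_{\max}(\pi)$ is the least length of a schedule for $\pi$, and $\mathrm{OPT}=\min_\pi C_{\max}(\pi)$. This is the model of [1] with row-independent moving times, and $C_{\max}(\pi)$ can be evaluated in polynomial time [1, Lemma 1.1]. Deleting passengers or decreasing paces or settle-in times does not increase $\mathrm{OPT}$.

A *chain* of $\pi$ consists of passengers $p_1,\dots,p_m$ in boarding order, a set $S\subseteq\{1,\dots,m\}$, and integers $x_i,y_i$ with the following properties. Put $d_i=0$ for $i\in S$ and $d_i=1$ otherwise. We require

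$$0\le x_i\le y_i\le r(p_i)-1\quad(i\le m),\qquad x_{i+1}=y_i-d_i\quad(i<m),\tag{2}$$

and $y_i=r(p_i)-1$ for $i\in S$. We say that $p_i$ makes $y_i-x_i$ *steps*. The *weight* of the chain is

$$\sum_{i=1}^m c_{p_i}(y_i-x_i)+\sum_{i\in S}s_{p_i}.$$

By (2), a chain has at most $P+R$ steps in total.

**Lemma 1.1.** *The boarding time $C_{\max}(\pi)$ is the largest weight of a chain of $\pi$. Moreover, whenever (2) holds, every timetable for $\pi$ satisfies*

$$t_{p_i}(y_i+1-d_i)\le t_{p_{i+1}}(x_{i+1})\qquad(i<m).\tag{3}$$

*Proof.* The conditions on a schedule form an acyclic system of difference constraints. Hence the least length is the weight of a heaviest path in its constraint graph. Such a path follows $p_i$ from position $x_i$ to position $y_i$, includes the settling in of $p_i$ if $i\in S$, and passes to $p_{i+1}$ by a constraint (1). These paths are the chains. Inequality (3) is (1) with $x=x_{i+1}+1$. ∎

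A set of nonnegative numbers has *at most $\nu$ scales* if its positive elements can be covered by $\nu$ intervals of the form $[a,2a]$. Data within a bounded ratio have boundedly many scales, and so do data with boundedly many distinct values. In the main test sets of [1], the paces have at most two scales and the settle-in times at most seven.

### 1.3 Our Contributions

Table 1 lists the results. PTAS and QPTAS denote approximation schemes with polynomial and quasi-polynomial running time. The algorithms allow any occupancy and assume no relation between walking and settle-in times. Their exponents are very large, so they establish what is approximable and are not meant for practical use.

**Table 1.** Results of this paper. "Bounded" refers to the number of scales.

| $k$ | Paces | Settle-in times | Result |
|---|---|---|---|
| fixed | bounded | bounded | PTAS (Thm. 2.3a) |
| fixed | arbitrary | bounded | QPTAS (Thm. 2.3a) |
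| fixed | identical | arbitrary | PTAS (Thm. 2.3b) |
| fixed | bounded / arbitrary | arbitrary | ratio $2-c_{\min}/c_{\max}+\varepsilon$ in polynomial / quasi-polynomial time (Thm. 2.3b) |
| 1 | nearly equal | two scales | strongly NP-hard (Thm. 2.1) |
| input | arbitrary | identical | strongly NP-hard (Thm. 2.2) |

The obstacle to a direct discretization is that a critical chain may consist of many tiny steps by many different passengers, so that rounding errors add up. We show that the steps of any chain can be handed over to a few passengers without losing weight. It then suffices to check each passenger's speed at a few checkpoints. Between these, passengers can be treated as anonymous, which permits a dynamic program along the rows.

## 2 Computational Complexity and Approximation

### 2.1 Intractability Results

Both reductions start from 3-PARTITION, which is strongly NP-complete [9]. We are given positive integers $a_1\le\dots\le a_{3m}$ with sum $mB$ and $B/4<a_i<B/2$. The question is whether they can be split into $m$ sets of sum $B$. Such sets are necessarily triples.

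**Theorem 2.1.** *For every fixed $\rho>1$, the ABP is strongly NP-hard on instances with exactly one passenger in every row, $c_{\max}\le\rho c_{\min}$, and settle-in times on two scales.*

*Proof.* Choose an integer $M>B$, $M=O(B)$, with $M+B\le\rho(M-1)$. Set

$$\lambda=12mM,\quad G=3M+B+\lambda,\quad E=m(G+1),\quad R=E+3m+2,\quad A=RM,$$

and $T=(R-1)M+A$. There are three kinds of passengers.

- *Item* $i\in\{1,\dots,3m\}$ has row $r_i=3m+2-i$, pace $c_i=M+a_i$, and settle-in time $s_i=\lambda+c_i-(r_i-1)(a_i+1)\in[9mM,14mM]$.
- For $0\le j\le E$, passenger $z_j$ has row $R-j$ and settle-in time $A$. If $G+1$ divides $j$, then $z_j$ is a *pacemaker* with pace $M$. Otherwise its pace is $M-1$.
- Passenger $w$ has row 1 and settle-in time $T-(E+1)M=A+3mM\le 2A$.

All numbers are integers bounded by a polynomial in $m$ and $B$. The items satisfy

$$(r_i-1)c_i+s_i=\lambda+c_i+(r_i-1)(M-1).\tag{4}$$

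We claim that $\mathrm{OPT}\le T$ if and only if a partition exists.

"⇒": Consider a schedule of length at most $T<2A$. The passengers $z_0,\dots,z_E,w$ board in this order, since otherwise two of them would settle in one after the other. By (1),

$$t_{z_j}(0)\ge t_{z_{j-1}}(1)\ge\dots\ge t_{z_0}(j)\ge jM.$$

A pacemaker $z_j$ needs time $T-jM$ even without waiting. Hence $t_{z_j}(x)=(j+x)M$ for $x<R-j$, and $w$ occupies row 1 from $(E+1)M$ to $T$. It follows that every item boards between two consecutive pacemakers.

Let $X\ne\emptyset$ be the set of items between pacemakers $z_j$ and $z_{j+G+1}$. Let $i$ be the last of them, let $f$ be the time at which $i$ finishes, and let $g$ be the number of passengers between $i$ and $z_{j+G+1}$.

Item $i$ boards after $z_{j+G-g}$, so $f\ge(j+G-g)M+s_i$. The next pacemaker enters row $r_i$ at time $(j+G+r_i)M\ge f$. Thus $s_i\le(g+r_i)M$. If $g+1<r_i$, this gives $s_i\le6mM$, a contradiction. So $g+1\ge r_i$.

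By (1), the $r_i$-th passenger after $i$ enters no earlier than $f$. Adding up the times spent in row 1 and using (4), we obtain

$$f\ge(j+1)M+(G-g+r_i-1)(M-1)+\lambda+\sum_{l\in X}c_l,$$

$$(j+G+1)M\ge f+(g+1-r_i)(M-1).$$

Together these give $\sum_{l\in X}(M+a_l)\le G-\lambda=3M+B$. Since $M>B$, each of the $m$ gaps between pacemakers contains at most three items, hence exactly three. Their numbers sum to at most $B$ in every gap, hence to exactly $B$.

"⇐": After each pacemaker $z_j$ with $j<E$, board one triple by increasing index, followed by $z_{j+1},\dots,z_{j+G}$. Board $w$ last, at time $(E+1)M$. Pacemaker $z_j$ enters at time $jM$ and never waits. Item $i$ enters at time $e_i$, defined as $(j+1)M$ plus the paces of the earlier items of its triple, and never waits. For $1\le u\le G$ and $x<R-j-u$, set

$$t_{z_{j+u}}(x)=(j+u+x)M+\max\{0,\,G+1-u-x\}.$$

These times respect the paces and satisfy (1) among $z_0,\dots,z_E$. Each of these passengers reaches its row at time $(R-1)M$ and finishes at $T$.

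Condition (1) also holds among a pacemaker and the triple following it, because their paces are nondecreasing and their rows decrease. Finally, (4) and $(r_i-1)(a_i+1)\le\lambda$ show that, for $1\le x\le r_i$,

$$t_i(x)\le e_i+c_i+\lambda+(x-1)(M-1)\le(j+1)M+G+(x-1)(M-1)\le t_{z_{j+1}}(x-1).$$

The remaining cases of (1) follow by transitivity, so this is a schedule of length $T$. ∎

The next result settles the open entry of [1, Table 1]. As in Theorem 2.2 of [1], empty rows serve as a buffer.

**Theorem 2.2.** *If $k$ is part of the input, the ABP is strongly NP-hard even when all settle-in times equal 1.*

*Proof.* Item $i$ sits in row 2 and has pace $a_i$. In addition, $T=m(B+1)$ *runners* of pace 0 sit in row $R=B+2$. We claim that $\mathrm{OPT}\le T$ if and only if a partition exists.

"⇐": Alternate between $B+1$ runners and one triple. The runners of a round fill rows $2,\dots,R$ at once and finish after $B+1$ time units. Row 2 is free after one unit. Since $a_i\ge1$, the items pass row 1 without waiting and also finish after $B+1$ units.

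"⇒": In a schedule of length at most $T$, some runner is settling in throughout $[0,T]$. Consider a maximal group of consecutively boarding items, with total pace $a$. Let its first item enter at time $e$ and its last item finish at time $f$. Then $f-e\ge a+1$.

No later runner enters row 2 before $f$, so the next group cannot enter row 1 before $f$. The intervals $[e,f]$ of different groups therefore do not overlap. As $T=mB+m$, there are at most $m$ groups.

During $(e,f)$, row $R$ is kept busy by runners who left row 1 by time $e$. At most $R-1=B+1$ of them are unfinished at that time. Hence $f-e\le B+1$, and so $a\le B$. There are thus exactly $m$ groups, each of total pace $B$. ∎

### 2.2 Approximability Results

Our main result is the following.

**Theorem 2.3.** *Fix $k$ and $\varepsilon\in(0,1]$, and consider instances with at most $k$ passengers per row.*

*(a) If the settle-in times have at most $\nu_s$ scales, with $\nu_s$ fixed, one can compute a sequence $\pi$ with $C_{\max}(\pi)\le(1+\varepsilon)\,\mathrm{OPT}$.*

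*(b) For arbitrary settle-in times, one can compute a sequence $\pi$ with $C_{\max}(\pi)\le(2-c_{\min}/c_{\max}+\varepsilon)\,\mathrm{OPT}$.*

*Both algorithms are deterministic and run in time $N^{\mathrm{poly}(\nu)}$, where $\nu$ is the smaller of $\log N$ and the number of scales of the paces. The polynomial depends only on the fixed parameters.*

By Theorem 2.1, the class in (a) admits no fully polynomial scheme unless P = NP, even for $k=1$ and $\nu=1$.

The proof uses two auxiliary results. The first bounds the cost of boarding a set $Q$ of passengers in advance. Define

$$c(Q)=\sum_{p\in Q,\ r(p)\ge2}c_p,\qquad W(Q)=\max_{p\in Q}(r(p)-1)(c_p-c_{\min}),\qquad V=\max_{p\in\mathcal P}(r(p)-1)c_p,$$

with $W(\emptyset)=0$. Note that $V\le\mathrm{OPT}$, and that the use of row 1 gives $c(\mathcal P)\le\mathrm{OPT}$.

**Lemma 2.1.** *Suppose that there are at most $D$ distinct paces and that $s_p\le s$ for all $p\in Q$. Sort $Q$ by nondecreasing pace, and arrange the passengers of each pace in at most $k$ runs of strictly decreasing rows. Let $\pi'$ consist of this sequence followed by any sequence $\pi$ of $\mathcal P\setminus Q$. Then*

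$$C_{\max}(\pi')\le\max\{C_{\max}(\pi)+W(Q),\,V\}+c(Q)+kDs.$$

*Proof.* Take a chain of $\pi'$ whose members in $Q$ are $p_1,\dots,p_j$. We may assume $j\ge1$. If $i\in S$ and $i<m$, then $r(p_{i+1})\ge r(p_i)$ by (2), so $p_{i+1}$ is not in the run of $p_i$. Hence the settle-in times of $Q$ contribute at most $kDs$.

Since the paces are nondecreasing and $x_i\ge0$, summation by parts gives

$$\sum_{i\le j}c_{p_i}(y_i-x_i)\le\sum_{i<j}c_{p_i}d_i+c_{p_j}y_j.$$

For $i<m$, the value $d_i=1$ forces $r(p_i)\ge2$. If $j=m$, the right-hand side is therefore at most $c(Q)+V$.

If $j<m$, it is at most $c(Q)+c_{p_j}x_{j+1}$. Take the rest of the chain and let $p_{j+1}$ start at position 0. This gives a chain of $\pi$ and adds weight at least $c_{\min}x_{j+1}$. The claim follows because $(c_{p_j}-c_{\min})x_{j+1}\le W(Q)$. ∎

The second result concerns instances whose settle-in times fall into two well-separated classes.

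**Definition 2.1.** Let $n\ge100$ be an integer. An instance with at most $D$ distinct paces is *$n$-separated* if $\mathrm{OPT}\le1$, $kD<n$, and every passenger $p$ satisfies both of the following:

- $(r(p)-1)c_p+s_p\ge1/n$;
- either $s_p\ge1/n$ ($p$ is *long*) or $s_p\le n^{-17}$ ($p$ is *short*).

**Proposition 2.1.** *For an $n$-separated instance, a sequence with boarding time at most $\mathrm{OPT}+1/n$ can be computed in time $N^{O(n^{20})}$.*

We prove this in Section 3.

*Proof (of Theorem 2.3).* Let $\Lambda=\max_p((r(p)-1)c_p+s_p)$, and assume $\Lambda>0$. Then $\Lambda\le\mathrm{OPT}\le P\Lambda$. We run the following procedure for $U=\Lambda,2\Lambda,4\Lambda,\dots$ up to $2P\Lambda$ and return the best sequence found. It suffices to analyze a value with $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$. Rescale time so that $U=1$, and put $\delta=1/\lceil24/\varepsilon\rceil$.

*Rounding the paces.* All paces are at most 1. Replace those below $\delta/(P+R)$ by 0, and round the others down to powers of $1+\delta$. For fixed $\varepsilon$, this leaves $D=O(\nu+1)$ distinct paces. Mark quantities of the rounded instance by a prime. By Lemma 1.1, every sequence $\pi$ satisfies

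$$C_{\max}(\pi)\le(1+\delta)C'_{\max}(\pi)+\delta.\tag{5}$$

The smallest pace drops by at most $\max\{\delta c_{\min},\delta/(P+R)\}$. Hence $W'(\mathcal P)\le W(\mathcal P)+\delta$.

*Choosing a band.* Let $n_0=\max\{100,kD/\delta\}$ and $n_{j+1}=n_j^{17}$. Let $M_j$ be the set of passengers whose settle-in time lies in the band $(1/n_{j+1},1/n_j)$.

In case (a), an interval $[a,2a]$ meets at most two bands, so $M_j=\emptyset$ for some $j\le2\nu_s$. In case (b), the sets $M_j$ are disjoint and $c'(\mathcal P)\le1$, so $c'(M_j)\le\delta$ for some $j<1/\delta$. Fix such a $j$ and put $n=n_j$.

*Building the sequence.* Let $Q_0$ consist of the passengers with $(r(p)-1)c'_p+s_p<1/n$. Apart from row 1, those of pace $c>0$ sit in fewer than $1/(nc)$ rows. Therefore $c'(Q_0)\le kD/n\le\delta$. Also $W'(Q_0)\le1/n\le\delta$.

Put $Q=Q_0\cup M_j$. Without $Q$, the rounded instance is $n$-separated, and Proposition 2.1 yields a sequence with boarding time at most $\mathrm{OPT}+\delta$. Place $Q$ in front of it as in Lemma 2.1, with $s=1/n$. The resulting sequence $\pi$ satisfies

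$$C'_{\max}(\pi)\le\mathrm{OPT}+W'(M_j)+5\delta.$$

Let $W=0$ in case (a) and $W=W(\mathcal P)$ in case (b). Then $W'(M_j)\le W+\delta$, and (5) gives

$$C_{\max}(\pi)\le\mathrm{OPT}+W+12\delta\le(1+\varepsilon)\,\mathrm{OPT}+W.$$

Both ratios follow, since $W(\mathcal P)\le(1-c_{\min}/c_{\max})V$. The running time follows because $n=n_0^{17^j}$ with $j$ bounded by a constant. ∎

**Remark 2.1.** With individual paces, outside-in and max-settle-row have unbounded ratio even for $k=1$, where both board from back to front. Take a full airplane with $R=2^h+1$ rows and zero settle-in times. The passenger in row $2^i+1$ has pace $2^{-i}$ for $0\le i\le h$, and all others have pace 0.

For $i=h,\dots,1$, let a chain make $2^{i-1}$ steps with the passenger of row $2^i+1$. It then returns to position 0 through the next $2^{i-1}$ passengers. This chain has weight $h/2$, whereas Lemma 2.1 with $Q=\mathcal P$ gives $\mathrm{OPT}\le3$. Thus the individual-pace case of Theorem 2.4 in the preprint [1] does not hold as stated there.

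## 3 A Time-Discretized Relaxation

This section proves Proposition 2.1. Fix an $n$-separated instance and set

$$\Delta=n^{-4},\qquad\sigma=n^{-15}.$$

The *checkpoints* are position 0 and, for each positive pace $c$, the positions $j\lceil\Delta/c\rceil$ with $1\le j\le n^4$. There are at most $Dn^4+1\le n^5$ of them.

**Definition 3.1.** A *sketch* is a boarding sequence together with a timetable whose times are multiples of $\sigma$ in $[0,2]$, such that for every passenger $p$:

- (S1) $t_p(r(p))-t_p(r(p)-1)\ge\max\{\sigma,\ s_p-2\Delta\}$;
- (S2) $t_p(y)-t_p(x)\ge(y-x)c_p-2\Delta$ for all checkpoints $x<y<r(p)$.

A sketch need not be a schedule, since a passenger may cross many rows in no time. Over longer distances, however, the pace is nearly respected:

$$t_p(y)-t_p(x)\ge(y-x)c_p-4\Delta\qquad\text{for all }0\le x\le y<r(p).\tag{6}$$

To see this, assume $c_p>0$. Round $x$ up and $y$ down to multiples of $\lceil\Delta/c_p\rceil$. Each moves by less than $\Delta/c_p$. If the rounded values meet or cross, (6) is trivial. Otherwise both are checkpoints, because $yc_p\le1$, and (S2) applies.

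By (6), (S1) and Definition 2.1, every passenger stays in the aisle for some time:

$$t_p(r(p))-t_p(0)\ge\frac1n-6\Delta\ge\frac1{2n}.\tag{7}$$

We will show that a sketch of length at most $\mathrm{OPT}+\Delta$ exists, that a shortest sketch can be computed, and that its sequence is nearly optimal.

### 3.1 Row-Wise Formulation

A *plan* for row $r$ consists of arrival and departure times

$$a_1\le b_1\le a_2\le b_2\le\dots\le a_h\le b_h\tag{8}$$

and an assignment of the passengers seated in row $r$ to distinct indices. Here $h$ is the number of passengers with $r(p)\ge r$.

Write $L_{r-1}=(a_1,\dots,a_h)$. Plans for all rows are *compatible* if, for every $r$, the departures with unassigned indices form the list $L_r$. The list $L_R$ is empty.

**Lemma 3.1.** *Boarding sequences with timetables correspond to compatible families of row plans.*

*Proof.* Given a timetable, list the visits to each row in boarding order. Then (8) follows from (1).

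Conversely, follow the $j$-th entry of $L_0$ through the rows. An arrival $a_i$ leads to the departure $b_i$. If $i$ is unassigned, this departure continues as the corresponding entry of the next list. Otherwise we have reached a passenger, who boards $j$-th and receives the times encountered along the way. Entries keep their relative order, so (8) implies (1). ∎

### 3.2 Rounding an Optimal Schedule

Many short passengers may settle in one after another in an optimal schedule. We cannot afford time $\sigma$ for each of them, so the rounding must also change the sequence.

**Lemma 3.2.** *There is a sketch of length at most $\mathrm{OPT}+\Delta$.*

*Proof.* Let $t^*$ be an optimal schedule. The *slot* of a time $t$ is $\lfloor t/\Delta\rfloor\in\{0,\dots,n^4\}$.

For a checkpoint $x$, the slots of the times $t^*_p(x)$ with $r(p)>x$ are nondecreasing along the sequence. Cut the sequence before every passenger at which this slot increases. Doing so for all checkpoints makes at most $n^9$ cuts. Number the resulting *blocks* $0,1,\dots$ in boarding order.

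Give each entry of each row plan the *label* $(\tau,\beta)$, consisting of its slot and the block of its passenger. Both coordinates are nondecreasing along (8), and $a_j$ and $b_j$ have the same block. We will replace each entry by

$$\tau\Delta+(\beta n+g)\sigma$$

for an *offset* $g\in\{0,\dots,k\}$. Since $k<n$ and $(n^9+1)n\sigma<\Delta$, every entry stays in its slot. Entries with different labels are then strictly ordered as their labels are, lexicographically.

We choose the offsets for $r=R,\dots,1$. Suppose that those of $L_r$ are fixed and are nondecreasing within each label. Consider a label, and let $J$ be the set of consecutive indices $j$ for which $b_j$ has this label in row $r$. Associate an interval with the visit at each index of $J$:

- a visit that continues as an entry of $L_r$ with offset $g$ gets $[g,g]$;
- the $e$-th short passenger of row $r$ among these visits gets $[e-1,e]$, where $e\le k$;
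- a long passenger of row $r$ gets $[0,0]$.

A long passenger arrives in an earlier slot than it departs, so it can only hold the first index of $J$.

Sort the intervals so that each ends no later than the next begins. Keep a long passenger first, and keep the entries of $L_r$ in their order. Reassign the visits to the indices of $J$ in this sorted order. The offset of $b_j$ is the right endpoint of its interval. The offset of $a_j$ is the left endpoint if $a_j$ has the same label as $b_j$, and $k$ otherwise.

These choices satisfy (8). Indeed, only neighboring entries with equal labels need to be compared. These are either interval endpoints in sorted order, or the later one is an arrival with offset $k$. In particular, the offsets of $L_{r-1}$ are nondecreasing within each label. The unassigned departures reproduce $L_r$, so the induction continues. Lemma 3.1 now gives a sequence and a timetable $t$ of length less than $\mathrm{OPT}+\Delta$.

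We check (S1). A short passenger departs strictly after arriving, hence at least $\sigma$ later. A long passenger keeps its index, and therefore the slots of its arrival and departure. It thus stays longer than $s_p-2\Delta\ge\sigma$.

We check (S2). The label at each list position is unchanged, and following an entry through the rows preserves its block. The final departure of $p$ keeps its label, so all new entries of $p$ carry the original block of $p$. At a checkpoint $x<r(p)$, all entries of $L_x$ with this block have the same slot, namely that of $t^*_p(x)$. Thus $|t_p(x)-t^*_p(x)|<\Delta$, which implies (S2). ∎

### 3.3 Dynamic Programming over the Rows

**Lemma 3.3.** *A shortest sketch can be computed in time $N^{O(n^{20})}$.*

*Proof.* There are $H=2n^{15}+1$ admissible times. For each possible bound on the length, we decide whether a sketch exists by processing the rows from front to back.

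A state after row $r$ consists of $L_r$ and, for each of its entries, the times at which that entry passed the checkpoints $x<r$. Since there is no overtaking, a state is a collection of at most $n^5+1$ nondecreasing lists. Each list is determined by the multiplicities of the $H$ times. There are thus at most $(P+1)^{H(n^5+1)}$ states.

Any nondecreasing list $L_0$ of $P$ admissible times is an initial state. A transition through row $r$ chooses the departure list and the assignment of that row's passengers, in at most $(P+1)^HP^k$ ways. The state contains everything needed to test (8), and to test (S1) and (S2) for these passengers. By Lemma 3.1, the paths through all rows correspond to the sketches. ∎

### 3.4 From Sketches to Boarding Times

Applying (6) to every passenger of a chain could lose $4\Delta$ per passenger. We avoid this by concentrating the steps on a few passengers.

**Lemma 3.4.** *If a sketch has sequence $\pi$ and length $T$, then $C_{\max}(\pi)\le T+66/n^2$.*

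*Proof.* Fix a chain of $\pi$, and let $t$ be the timetable of the sketch. By (3), the settle-in intervals of the indices in $S$ follow one another in $t$.

By (S1), we have $|S|\le2/\sigma$. So the short passengers in $S$ contribute weight at most $2n^{15}\cdot n^{-17}=2/n^2$. Each long passenger takes time at least $1/(2n)$, so the set $S_L\subseteq S$ of indices of long passengers has size at most $4n$.

Cut the chain after each index in $S_L$, and wherever $\lfloor2n\,t_{p_i}(0)\rfloor$ increases. This gives at most $8n+1$ segments. Consider one segment, and renumber its passengers as $p_1,\dots,p_m$. Their entry times differ by less than $1/(2n)$.

*Step 1: we have $m-i\le r(p_i)-1$ for all $i$.*

We prove this by downward induction, together with the inequality $t_{p_i}(m-i)\le t_{p_m}(0)$. Both hold for $i=m$. For $i<m$, put $x=\min\{m-i,r(p_i)\}$. By induction, $x\le r(p_{i+1})$, and (1) gives

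$$t_{p_i}(x)\le t_{p_{i+1}}(x-1)\le t_{p_{i+1}}(m-i-1)\le t_{p_m}(0)<t_{p_i}(0)+\frac1{2n}.$$

By (7), $x\ne r(p_i)$. Hence $x=m-i<r(p_i)$, as required.

*Step 2: the steps of the segment can be redistributed to at most $2D$ passengers, preserving (2), $x_1$ and $y_m$, without decreasing their total weight.*

Let $u_i=\sum_{l\le i}(y_l-x_l)$ and $h_i=\sum_{l<i}d_l$. Then $y_i=x_1+u_i-h_i$. Keep $x_1$, $u_m$ and the $d_l$ fixed. A distribution of the steps satisfies (2) exactly if

$$u_i\in I_i:=[\,h_{i+1}-x_1,\ \ r(p_i)-1+h_i-x_1\,]\qquad(i<m).$$

Put $u^*=\max\{0,h_m-x_1\}$. Then $u^*\le u_m$, because $y_m\ge0$.

Moreover, $u^*$ lies in every $I_i$. The lower bound holds since $h_m\ge h_{i+1}$. The upper endpoint of $I_i$ is at least $u_i\ge0$. By Step 1, it is also at least $h_i+(m-i)-x_1\ge h_m-x_1$.

Number the steps $1,\dots,u_m$ along the segment, and reassign a step of $p_i$ as follows:

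- if its number is at most $u^*$, give it to the first passenger of largest pace among $p_1,\dots,p_i$;
- otherwise, give it to the last passenger of largest pace among $p_i,\dots,p_m$.

No step loses weight. The first $u^*$ steps move only to earlier passengers, and the others only to later ones. Hence the new value of $u_i$ lies between its old value and $u^*$, and therefore in $I_i$.

A recipient of the first kind is strictly slower than all its predecessors in the segment. A recipient of the second kind is strictly slower than all its successors. There are at most $D$ of each kind.

*Step 3: comparing the weight with $T$.*

Apply Step 2 to every segment, and denote the new positions by $x'_i,y'_i$. They satisfy (2) along the whole chain. For $i\in S_L$ we still have $y'_i=r(p_i)-1$, since $i$ ends a segment. By (3),

$$T\ge\sum_i\bigl(t_{p_i}(y'_i)-t_{p_i}(x'_i)\bigr)+\sum_{i\in S_L}\bigl(t_{p_i}(r(p_i))-t_{p_i}(r(p_i)-1)\bigr).$$

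At most $2D(8n+1)$ passengers now make steps. Apply (6) to these passengers and (S1) to $S_L$. Using $D\le n-1$, the weight of the original chain is at most

$$T+8D(8n+1)\Delta+8n\Delta+\frac2{n^2}\le T+\frac{66}{n^2}.$$

Lemma 1.1 completes the proof. ∎

*Proof (of Proposition 2.1).* Compute a shortest sketch by Lemma 3.3 and return its sequence. By Lemmas 3.2 and 3.4, the boarding time is at most $\mathrm{OPT}+\Delta+66/n^2\le\mathrm{OPT}+1/n$. ∎

### 3.5 Extension to Seat Interferences

A passenger may take longer to settle in when seated neighbors have to get up. This extension is described in [1, Section 1.2], and our scheme covers it when the resulting times lie within a bounded ratio.

**Corollary 3.1.** *Fix $k$, $\varepsilon$ and $\rho$. Suppose that each settle-in time is a given function of the set of passengers of the same row who board earlier, and that all its values lie in a common interval $[s,\rho s]$ with $s>0$. Then the guarantee and running time of Theorem 2.3(a) still hold.*

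*Proof.* Fixing a sequence fixes the settle-in times, so Lemma 1.1 still applies. Define $\Lambda$ with all settle-in times equal to $s$, and try $U$ up to $2\rho P\Lambda$. Choose a band that misses $[s,\rho s]$; its index can be bounded in terms of $\rho$. The possible settle-in times are then all long or all short.

If they are long, then $Q=\emptyset$. A row plan determines the order of that row's passengers, so the dynamic program can test (S1) with the correct values. Lemma 3.2 keeps every long passenger at its index and hence preserves these values. Lemma 3.4 applies unchanged.

If they are short, run the algorithm with all settle-in times equal to $s$, which does not increase the optimum. The computed sketch is also a sketch for the true times, since these are short. The bounds from Lemmas 2.1 and 3.4 therefore hold for the true times as well. ∎

## 4 Concluding Remarks

For a fixed number of seats per row, and with paces and settle-in times on boundedly many scales, the ABP has a polynomial-time approximation scheme and, unless P = NP, no fully polynomial one. In this regime, individual walking speeds make the problem hard already for one seat per row, but they do not limit the accuracy attainable in polynomial time.

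We do not know whether a scheme exists for fixed $k$ when paces differ and settle-in times are unrestricted. The loss in Theorem 2.3(b) comes from a single source: a slow passenger with a medium settle-in time is boarded in advance and holds up faster ones. Our algorithms also do not cover row-dependent moving times, and they are not polynomial for unbounded $k$. It remains open whether the quasi-polynomial bound for arbitrary paces can be made polynomial.
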